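\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\eps}{\varepsilon}

\title{\bf Swap Schelling Games: Equilibria for Rounded Degree-Weighted Populations, and Robust Non-Existence on Dense Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a swap Schelling game, agents of several types occupy the nodes of a graph, and two agents trade places if both obtain a larger fraction of neighbors of their own type. Equilibria need not exist. We ask whether a small change to the game restores them.

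If the size of a type is measured by the total degree of its nodes, then on every graph of maximum degree $\Delta$, and for any number of types, any prescribed sizes are met within $\Delta^3+\Delta$ by an exact equilibrium, which can be computed in polynomial time. On bounded-degree graphs with sufficiently small minorities, we obtain a similar result for the actual numbers of agents, with a degree of integration within a constant factor of the optimum.

In contrast, for every $\eps\in(0,1/2)$ there are dense graphs on which no two-type game with population shares in $[\eps,1-\eps]$ has an equilibrium, even if a small constant fraction of the agents is forbidden to move. It is NP-hard to distinguish graphs on which all these games have equilibria from graphs on which none does after any $n^{1-\eps}$ agents are forbidden to move. Finally, two-type games with only strategic agents are guaranteed to have equilibria exactly when the tolerance threshold is at most $1/2$.
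\end{abstract}

\section{Introduction}
The model of \citet{S71} explains residential segregation through the decisions of individuals who care about the composition of their neighborhoods. \citet{CLM18} turned it into a strategic game on a graph, and \citet{AEGV20} studied the version in which every node is occupied and each agent maximizes the fraction of her neighbors who share her type. The only way to move is then to swap with a willing partner. The game predicts an assignment in which no two agents want to swap, and questions about welfare and integration are questions about these equilibria.

The difficulty is that there may be no equilibrium. Agarwal {\em et al.}~give a tree on ten nodes without one, and prove that deciding existence is NP-complete when some agents are {\em stubborn}, that is, unable to move. \citet{KBFN21} prove hardness without stubborn agents. Positive results are known for regular graphs \citep{EFL19}, and for graphs whose degrees differ by at most one, grids, and a few related classes \citep{BBLM20}. Agarwal {\em et al.}~close by asking which topologies and which tolerance thresholds guarantee an equilibrium, and when one can be computed efficiently.

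Their counterexample relies on having exactly the right number of agents of each type. For a model of a large city, it matters whether such examples are accidents of rounding. If an equilibrium appears once a few agents are replaced or held in place, then equilibrium analysis remains meaningful. If it does not, then the instability is a real feature of the model.

\subsection{Our Contribution}
We show that both situations occur. Throughout, the topology has $n$ nodes, $m$ edges and maximum degree $\Delta$.

We start with an existence theorem that applies to every topology and every number of types. Call the sum of the degrees of the nodes occupied by a type its {\em volume}. For any prescribed volumes, we compute in polynomial time an exact equilibrium in which each volume is within $\Delta^3+\Delta$ of its target (Theorem~\ref{thm:volume}). No agent has to be stubborn, and the same assignment is stable for all tolerance thresholds. The volumes sum to $2m$, so the error is negligible when $\Delta^3=o(m)$, and it is a constant on bounded-degree graphs. The theorem controls volumes, and in general it does not control the numbers of agents. If, in addition, the degrees are concentrated around their average, it gives these numbers up to $o(n)$ as well (Corollary~\ref{cor:heads}).

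We then consider bounded-degree topologies in which all types but one together make up at most a small fraction $\alpha(\Delta)$ of the population. Here an exact equilibrium exists after each minority gains fewer than $4\Delta^3$ agents at the expense of the majority. Moreover, its degree of integration, the diversity index of Agarwal {\em et al.}, is within a factor $O(\Delta^4)$ of the optimum (Theorem~\ref{thm:minority}). For exact populations, they proved a constant bound on lines and a linear lower bound on trees of large degree.

Next, we show that on general graphs no small change is enough. For every $\eps\in(0,1/2)$ there are dense topologies on which {\em every} two-type game with population shares in $[\eps,1-\eps]$ lacks an equilibrium, even if we may make $cn$ agents stubborn and place them as we like, where $c=c(\eps)>0$ (Theorem~\ref{thm:robust}). It is also NP-hard to distinguish topologies on which all these games have equilibria from topologies on which none of them can be stabilized by $n^{1-\eps}$ stubborn agents (Theorem~\ref{thm:gap}). Hence, unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable description of the stable topologies can separate even these two extremes.

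Finally, we settle the question about thresholds for two types of strategic agents. Existence was known for thresholds $\tau\le 1/2$, and the tree of Agarwal {\em et al.}~is a counterexample for $\tau>2/3$. We give a counterexample for every $\tau>1/2$ (Theorem~\ref{thm:threshold}).

One natural case remains unresolved: bounded-degree topologies with arbitrary prescribed {\em numbers} of agents. Neither our positive nor our negative results cover it.

\subsection{Further Related Work}
Restoring existence by slightly changing the supplies is a familiar idea in market design; see \citet{B11} and \citet{NV18}. Our potential function adds a quadratic penalty to the number of bichromatic edges. That number is the potential of \citet{CLM18} and \citet{EFL19}, and quadratic penalties are a standard device in graph partitioning \citep{FA86}. What we observe is that a sufficiently weak penalty on {\em volumes} has local optima that are exact equilibria.

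For two types, the equilibria of Section~\ref{sec:volume} are $q$-internal partitions in the sense of \citet{BL16}: nodes on one side have at least a $q$-fraction of their neighbors on that side, and nodes on the other side have at least a $(1-q)$-fraction on theirs. The same condition appears in the work of \citet{M00} on contagion. Ban and Linial conjectured that large $d$-regular graphs have such partitions whenever $qd$ is an integer, and this was recently disproved \citep{X26}. We prescribe the volume and let $q$ adjust.

\citet{ACKK23} prove that every bounded-degree graph has a bisection in which all but $o(n)$ nodes have at least half of their neighbors on their own side. It follows that $o(n)$ stubborn agents stabilize any bounded-degree game with two types of equal size. Theorem~\ref{thm:robust} shows that this consequence fails without the degree bound.

\section{Preliminaries}\label{sec:prelim}
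A {\em $k$-swap game} consists of a connected simple graph $G=(V,E)$ on $n\ge 2$ nodes, called the {\em topology}, and $n$ agents divided into $k$ {\em types}. An {\em assignment} places one agent on each node. We describe it by the coloring $\chi:V\to[k]$ that records the types, and we identify each agent with her node. For $k=2$ the colors are red and blue.

Let $d(v)$ be the degree of $v$, and let $f_a(v)$ be the fraction of the neighbors of $v$ that have color $a$. For $k=2$ we write $\rho(v)$ for the red fraction. The {\em utility} of the agent at $v$ is $f_{\chi(v)}(v)$. Each agent is either {\em strategic} or {\em stubborn}; unless we say otherwise, all agents are strategic. Two strategic agents form a {\em blocking pair} if exchanging their positions strictly increases both utilities. An {\em equilibrium} is an assignment without blocking pairs. Agents of the same type never block, since they would merely exchange utilities.

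In the game with {\em tolerance threshold} $\tau\in(0,1]$, the utility is $\min\{\tau,f_{\chi(v)}(v)\}$. Except in Section~\ref{sec:threshold}, we take $\tau=1$. An equilibrium for $\tau=1$ remains one if each agent applies an arbitrary non-decreasing function to her utility, so our positive results hold for all thresholds.

We write $\cut(\chi)$ for the number of edges whose endpoints have different colors, and
$$\vol_a(\chi)=\sum_{v:\chi(v)=a}d(v)$$
for the {\em volume} of type $a$. An agent is {\em exposed} if she has a neighbor of another type, and the {\em degree of integration} $\DI(\chi)$ is the number of exposed agents.

We will use the following observation; for two types, compare Lemma~2.1 of \citet{BBLM20}.

\begin{lemma}\label{lem:block}
Let $u$ and $v$ be strategic agents of different types $a$ and $b$.
\begin{itemize}
\item[(i)] If $u$ and $v$ block, then $f_a(v)>f_a(u)$ and $f_b(u)>f_b(v)$. If they are not adjacent, the converse holds as well.
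\item[(ii)] If $k=2$, $u$ is red, $v$ is blue, and $\rho(v)-\rho(u)>1/\min\{d(u),d(v)\}$, then $u$ and $v$ block.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota=1$ if $u$ and $v$ are adjacent, and $\iota=0$ otherwise. After the swap, the two agents have utilities $f_a(v)-\iota/d(v)$ and $f_b(u)-\iota/d(u)$. Both claims follow.
\end{proof}

For $k=2$, with $u$ red and $v$ blue, both inequalities in (i) say that $\rho(u)<\rho(v)$.

\section{Existence of Equilibria}\label{sec:volume}
We first show that the volumes of the types can be prescribed almost exactly, whatever the topology.

\begin{theorem}\label{thm:volume}
Let $G$ be a topology with $m$ edges and maximum degree $\Delta$, and let $M_1,\dots,M_k$ be non-negative integers with sum $2m$. One can compute in polynomial time a coloring $\chi$ that is an equilibrium and satisfies
$$|\vol_a(\chi)-M_a|\le \Delta^3+\Delta\qquad\text{for all } a\in[k].$$
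If the $M_a$ are the volumes of a given coloring $\chi_0$, one can also ensure that $\cut(\chi)\le\cut(\chi_0)$.
\end{theorem}

\begin{proof}
Let $\Lambda=2\Delta^3+1$ and $e_a=\vol_a(\chi)-M_a$, and define
$$\Phi(\chi)=\Lambda\cdot\cut(\chi)+\sum_{a\in[k]}e_a^2.$$
Starting from any coloring, we recolor single nodes for as long as this decreases $\Phi$. Since $\Phi$ is an integer between $0$ and $\Lambda m+16m^2$, the process stops after polynomially many steps. If we start from $\chi_0$, then the final coloring satisfies $\Lambda\cut(\chi)\le\Phi(\chi)\le\Phi(\chi_0)=\Lambda\cut(\chi_0)$.

Recoloring a node $u$ from $a$ to $b\neq a$ changes $\Phi$ by
$$\Lambda\, d(u)\bigl(f_a(u)-f_b(u)\bigr)+2d(u)(e_b-e_a)+2d(u)^2.$$
At the end this quantity is non-negative. Dividing by $d(u)$, we obtain
\begin{equation}\label{eq:local}
\Lambda\bigl(f_b(u)-f_a(u)\bigr)\le 2(e_b-e_a)+2\Delta .
\end{equation}
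Let $v$ be a node of color $b$. We add \eqref{eq:local} to the corresponding inequality for recoloring $v$ to $a$. The terms $e_a$ and $e_b$ cancel, leaving
\begin{equation}\label{eq:sum}
\bigl(f_a(v)-f_a(u)\bigr)+\bigl(f_b(u)-f_b(v)\bigr)\le\frac{4\Delta}{\Lambda}<\frac{2}{\Delta^2}.
\end{equation}
If $u$ and $v$ were a blocking pair, both brackets would be positive by Lemma~\ref{lem:block}. Each is a difference of two fractions with denominators at most $\Delta$, so each would be at least $1/\Delta^2$. This contradicts \eqref{eq:sum}, and hence $\chi$ is an equilibrium.

It remains to bound the errors $e_a$, which sum to zero. Suppose that they are not all zero, and let $e_a>0$ be the largest and $e_b<0$ the smallest. Then $\vol_a(\chi)>0$, so some node $u$ has color $a$. The left-hand side of \eqref{eq:local} is at least $-\Lambda$, which gives $e_a-e_b\le\Lambda/2+\Delta$. As the errors are integers, $e_a-e_b\le\Delta^3+\Delta$, and the bound follows.
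\end{proof}

The proof has an economic reading. Type $a$ pays a rent of $2e_a/\Lambda$, the same at every node, and by \eqref{eq:local} each node goes to a type that maximizes utility minus rent, up to an error too small to affect any swap. It is the use of volumes that makes the rent independent of the degree. Stubborn agents at given positions can be accommodated as well: we recolor only the remaining nodes, and count only those nodes in the volumes and their targets.

When the degrees are concentrated, volumes approximately determine the numbers of agents.

\begin{corollary}\label{cor:heads}
Let $t_1,\dots,t_k$ be non-negative integers with sum $n$, and let $d>0$. Every topology has an equilibrium coloring, computable in polynomial time, in which the number $n_a$ of agents of each type $a$ satisfies
$$|n_a-t_a|\le\frac1d\Bigl(\Delta^3+\Delta+\sum_{v\in V}|d(v)-d|\Bigr).$$
In particular, the error is $o(n)$ if $\Delta^3=o(m)$ and $\sum_v|d(v)-2m/n|=o(m)$.
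\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:volume} to the volumes of any coloring $\chi_0$ with class sizes $t_a$. The difference between $d\cdot(n_a-t_a)$ and $\vol_a(\chi)-\vol_a(\chi_0)$ is a signed sum of terms $d(v)-d$, one for each node that has color $a$ in exactly one of the two colorings.
\end{proof}

\section{Small Minorities and the Degree of Integration}\label{sec:minority}
We now prescribe the numbers of agents, and assume only that the degrees are bounded.

Some rounding is necessary, however large the topology is. Take a cycle and attach a pendant node to each of its nodes. Suppose that each of two types has an odd number of agents, at least three. In any assignment some pendant node differs from its neighbor $w$; say the pendant node is blue. In an equilibrium, every red agent other than $w$ must then have only red neighbors, since otherwise she blocks with this pendant node. The graph without these two nodes is connected, so it is monochromatic. This leaves one type with a single agent, a contradiction.

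For small minorities, a constant amount of rounding is enough, and stability does not force segregation.

\begin{theorem}\label{thm:minority}
For every $\Delta\ge2$ there is an $\alpha>0$ with the following property. Let $G$ be a topology with maximum degree at most $\Delta$, and let $t_2,\dots,t_k$ be positive integers with sum at most $\alpha n$. Then one can compute in polynomial time an equilibrium coloring $\chi$ such that
\begin{itemize}
\item[(i)] each type $a\ge 2$ has at least $t_a$ and fewer than $t_a+4\Delta^3$ agents, and
\item[(ii)] every coloring $\chi'$ with the same class sizes as $\chi$ satisfies $\DI(\chi')\le4\Delta^3(\Delta+1)\DI(\chi)$.
\end{itemize}
\end{theorem}

The proof places the minorities in many small enclaves. Call a non-empty set $S\subseteq V$ a {\em $q$-enclave} if every node of $S$ has at least a $q$-fraction of its neighbors in $S$, and every other node has at most a $q$-fraction of its neighbors in $S$. Let $R=8\Delta^6$.

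\begin{lemma}\label{lem:enclave}
For every node $w$ there is a $q$-enclave with fewer than $4\Delta^3$ nodes, all within distance $R$ of $w$, where $q\in[0,1]$ is a fraction with denominator at most $\Delta$.
\end{lemma}

\begin{proof}
Let $M=2\Delta^3$ and $\Lambda=2\Delta^3+1$. Color a set $S$ red and its complement blue. With targets $M$ and $2m-M$, the potential in the proof of Theorem~\ref{thm:volume} becomes
$$\Phi(S)=\Lambda\cdot\cut(S)+2(\vol(S)-M)^2.$$
Start from $S=\{w\}$. For as long as it decreases $\Phi$, remove a node from $S$ or add a node that has a neighbor in $S$.

Since $\Lambda+2d(w)<4M$, we have $\Phi(\{w\})<2M^2=R$. There are thus fewer than $R$ steps, so $S$ stays within distance $R$ of $w$. The inequality $\Phi(S)<2M^2$ also gives $0<\vol(S)<2M$, so $0<|S|<4\Delta^3$.

At the end, \eqref{eq:sum} holds for every $u\in S$ and every $v\notin S$ with a neighbor in $S$. It says that $\rho(v)-\rho(u)<1/\Delta^2$, and hence $\rho(v)\le\rho(u)$. All other nodes outside $S$ have $\rho(v)=0$. So $S$ is a $q$-enclave for $q=\min_{u\in S}\rho(u)$.
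\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minority}]
Let $\alpha=\Delta^{-(2R+5)}$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes, so we can greedily choose at least $n/\Delta^{2R+3}$ nodes at pairwise distance greater than $2R+2$. Lemma~\ref{lem:enclave} gives an enclave near each of them, and these enclaves are at pairwise distance at least $3$. There are at most $\Delta^2$ possible values of $q$, so at least $\alpha n$ of the enclaves share the same $q$.

For each $a\ge2$, give unused $q$-enclaves to type $a$ until it has at least $t_a$ nodes. This takes at most $t_a$ enclaves, so there are enough of them, and (i) holds. All remaining nodes get color $1$.

Any pair of agents of different types contains an agent $u$ of some type $a\ge2$, and $f_a(u)\ge q$. The other agent $v$ lies outside the enclaves of color $a$ and has neighbors in at most one of them, so $f_a(v)\le q$. By Lemma~\ref{lem:block}, the pair does not block.

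Finally, let $s$ be the number of agents of types $2,\dots,k$. Since $n\ge1/\alpha>4\Delta^3$ and $G$ is connected, each enclave that we used contains an exposed agent. Hence $\DI(\chi)\ge s/(4\Delta^3)$. In $\chi'$, every exposed agent is a minority agent or a neighbor of one, so $\DI(\chi')\le(\Delta+1)s$.
\end{proof}

\section{Robust Non-Existence and Hardness}\label{sec:robust}
In this section there are two types. We say that a game {\em can be stabilized by $\sigma$ agents} if some assignment is an equilibrium after at most $\sigma$ of its agents are declared stubborn. Both the assignment and the stubborn agents may be chosen freely. A game is {\em $\eps$-mixed} if each type has at least $\eps n$ agents.

\begin{theorem}\label{thm:robust}
For every $\eps\in(0,1/2)$ there are a constant $c>0$ and arbitrarily large topologies, with $\Theta(n^2)$ edges, on which no $\eps$-mixed $2$-swap game can be stabilized by $cn$ agents.
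\end{theorem}

\begin{theorem}\label{thm:gap}
For every fixed $\eps\in(0,1/2)$, it is NP-hard to distinguish between the following two cases, given a topology on $n$ nodes:
\begin{itemize}
\item[(i)] every $\eps$-mixed $2$-swap game on it has an equilibrium, with all agents strategic;
\item[(ii)] no $\eps$-mixed $2$-swap game on it can be stabilized by $n^{1-\eps}$ agents.
\end{itemize}
\end{theorem}

Both theorems come from one construction, in which the nodes are grouped into large blocks. The population constraint forces one block $H$ to contain both types, and this forces a second block $A$ to contain both types. The red fraction seen from $A$ then acts as a threshold for all other blocks. A cycle of five blocks responds to this threshold inconsistently, unless a Boolean circuit attached to the cycle outputs two different values. Decreasing $\eps$ only strengthens the theorems, so we assume that $\eps$ is rational.

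\subsection{The Construction}
We reduce from {\sc Set Splitting}, which is NP-complete \citep{L73}. An instance is a family of non-empty sets of Boolean variables, and it is a yes-instance if some truth assignment gives both values to the variables of every set. A {\em majority formula} of depth $D$ is a complete ternary tree of depth $D$ whose leaves are labeled by variables and whose other vertices compute the majority of their three children. The next lemma adapts the known hardness of comparing monotone formulas \citep{R03}.

\begin{lemma}\label{lem:formulas}
From an instance of {\sc Set Splitting} one can construct in polynomial time two majority formulas $F_1,F_2$ of the same logarithmic depth $D$, such that some input gives $F_1=1$ and $F_2=0$ if and only if the instance is a yes-instance.
\end{lemma}

\begin{proof}
Let $g_2$ say that some set has only true variables. Let $g_1$ say that $g_2$ holds or every set has a true variable. Then $g_1\neq g_2$ exactly at the truth assignments that split all sets. Write $g_1$ and $g_2$ as formulas of logarithmic depth with binary gates $\wedge$ and $\vee$.

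Introduce variables $z_0$ and $z_1$. Replace each gate $x\wedge y$ by $\maj(x,y,z_0)$ and each gate $x\vee y$ by $\maj(x,y,z_1)$. If $g_i'$ is the result, let $F_i=\maj(g_i',z_0,z_1)$. We complete the trees by replacing leaves $x$ with $\maj(x,x,x)$.

If $z_0=z_1$, then $F_1=F_2$. If $(z_0,z_1)=(0,1)$, then $F_i=g_i$. Negating all variables negates a majority formula, which reduces the case $(z_0,z_1)=(1,0)$ to the previous one. So $F_1$ and $F_2$ differ somewhere exactly for yes-instances. Negating the input if necessary, we then have $F_1=1$ and $F_2=0$.
\end{proof}

Fix the constants
$$W=\lceil 400/\eps\rceil,\qquad K=\lceil100(W+12)/\eps\rceil,\qquad \gamma=\frac{\eps}{10^4\,W},$$
and let $N$ be a large integer. Each {\em block} of the topology is a clique or an independent set. To {\em join} two blocks means to add all edges between them. The central part consists of the following seven blocks.

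\begin{center}
\begin{tabular}{llll}
\toprule
Block & Size & Kind & Joined, within the central part, to\\
\midrule
$H$ & $N$ & independent & $A$, $E$\\
$A$ & $WN$ & independent & $H$, $B$, $O_2$\\
$B$ & $12N$ & independent & $A$, $C$\\
$C$ & $6N$ & clique & $B$, $E$, $O_1$\\
$E$ & $5N$ & clique & $C$, $H$, $O_2$\\
$O_1$ & $7N$ & clique & $C$\\
$O_2$ & $7N$ & clique & $A$, $E$\\
\bottomrule
\end{tabular}
\end{center}

The rest of the topology is as follows.
\begin{itemize}
\item For each vertex at depth $j$ of $F_1$ or $F_2$ there is a clique of size $K^{j+1}N$, joined to the blocks of its children. The block of the root of $F_i$ is joined to $O_i$.
\item For each variable that occurs in the formulas there is a clique of size $2\cdot3^DK^{D+2}N$, joined to the blocks of the leaves that it labels.
\item Let $n_0N$ be the total size of all blocks other than $H$, and let $L=\lceil4n_0/\eps\rceil$. Each node of $H$ is called a {\em hub} and receives $L$ pendant nodes of its own. A hub and its pendant nodes form a {\em star}.
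\end{itemize}
We require that $N\ge L/\gamma$. The topology is connected and has $n=n_1N$ nodes, where $n_1=n_0+L+1$ is polynomial in the size of the instance. At most $\eps n/4$ nodes lie outside the stars, and every node of a block has degree at least $N$.

We refer to $O_1$, $O_2$ and the blocks of the formula vertices as {\em gates}. The {\em inputs} of a gate are the blocks of its three children, the block of its variable, or, for $O_i$, the block of the root of $F_i$. The inputs of a gate have equal sizes. By the choice of $K$, the following holds.
\begin{itemize}
\item[$(*)$] A gate and the non-input blocks joined to it have total size at most $\eps/100$ times that of its inputs. The blocks joined to a variable block have total size at most $1/K$ times its own.
\end{itemize}

\subsection{Stable Assignments Solve the Instance}

\begin{lemma}\label{lem:sound}
If some $\eps$-mixed game on this topology can be stabilized by $\gamma N$ agents, then the instance is a yes-instance.
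\end{lemma}

\begin{proof}
Fix an equilibrium with at most $\gamma N$ stubborn agents. Every block contains a strategic agent. Call a block {\em red} or {\em blue} if all of its strategic agents have that color, and {\em split} otherwise. Define the {\em value} of a block to be $1$ if it is red, $0$ if it is blue, and its fraction of red agents if it is split. The value is always within $\gamma$ of the true red fraction. We denote the values of the central blocks by $h,a,b,c,e,o_1,o_2$.

For a block $X$, let $r_X$ be the average of the values of the blocks joined to $X$, weighted by size, where $X$ itself is included if it is a clique. In particular,
\begin{gather*}
r_H=\frac{Wa+5e}{W+5},\qquad r_B=\frac{Wa+6c}{W+6},\qquad r_A=\frac{h+12b+7o_2}{20},\\
r_E=\frac{h+5e+6c+7o_2}{19},\qquad r_C=\frac{5e+6c+12b+7o_1}{30}.
\end{gather*}
Every $v\in X$ satisfies $|\rho(v)-r_X|\le2\gamma$. Indeed, replacing true fractions by values costs at most $\gamma$. Ignoring the pendant nodes of a hub, or counting a node of a clique as its own neighbor, costs at most $L/N\le\gamma$. Put $\lambda=5\gamma=\eps/(2000W)$. As $1/N\le\gamma$, Lemma~\ref{lem:block}(ii) gives
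\begin{equation}\label{eq:rule}
r_X\ge r_Y-\lambda\qquad\text{whenever $X$ is not blue and $Y$ is not red.}
\end{equation}

\medskip\noindent
{\bf Step 1: $H$ is split and $\eps/2\le h\le1-\eps/2$.}
Call a star {\em clean} if it contains no stubborn agent. The other stars contain at most $\gamma n$ nodes, so the clean stars contain at least $(\eps-\eps/4-\gamma)n\ge\eps n/2$ agents of each color. It suffices to show that every clean star is monochromatic.

Suppose that a clean star has a red hub $w$ and a blue pendant node; the opposite case is symmetric. This pendant node has $\rho=1$. By Lemma~\ref{lem:block}(i), every strategic red agent other than $w$ has only red neighbors. Hence all other clean stars are monochromatic. Since $\eps n/2>L+1$, one of them is red and one is blue. The hub of the red one is adjacent to all of $A$, so all agents in $A$ are red. But then a strategic red agent in $A$ is adjacent to a blue hub, a contradiction.

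\medskip\noindent
{\bf Step 2: $A$ is split.}
Let $q=r_A$. By Step~1,
\begin{equation}\label{eq:range}
\eps/40\le q\le1-\eps/40.
\end{equation}
We also have $|r_H-a|\le5/W\le\eps/80$. If $A$ were red, \eqref{eq:rule} would give $q\ge r_H-\lambda\ge1-\eps/80-\lambda$, contradicting \eqref{eq:range}. Symmetrically, $A$ is not blue.

Since $A$ and $H$ are both split, \eqref{eq:rule} gives $|r_H-q|\le\lambda$, and therefore $1-a\ge\eps/40-\lambda-\eps/80\ge\eps/100$. Comparing any block $X$ with $A$ in \eqref{eq:rule}, we see that
\begin{equation}\label{eq:threshold}
X\text{ is red if } r_X>q+\lambda,\qquad X\text{ is blue if } r_X<q-\lambda.
\end{equation}

\medskip\noindent
{\bf Step 3: no clique block is split.}
Let $X\neq O_2$ be a clique block, so that $X$ is not joined to $A$. Suppose that $X$ contains a strategic red agent $u$ and a strategic blue agent $v$. They have the same neighbors apart from each other, so $\rho(u)<\rho(v)$. All nodes of $A$ have the same neighbors, and hence exactly the same red fraction $\rho^*$. As $A$ contains strategic agents of both colors, Lemma~\ref{lem:block}(i) gives $\rho(u)\ge\rho^*\ge\rho(v)$, a contradiction.

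In particular, the input of $O_i$ has value $0$ or $1$, and by $(*)$ the number $r_{O_i}$ is within $\eps/100$ of this value. By \eqref{eq:range} and \eqref{eq:threshold}, each $O_i$ has the color of its input. So $O_2$ is not split either.

\medskip\noindent
{\bf Step 4: going around the cycle.}
Our assumptions are symmetric in the two colors, so we may assume that $C$ is red. Then
$$r_B-r_H\ge(1-a)\Bigl(\frac6{W+6}-\frac5{W+5}\Bigr)\ge\frac{\eps}{100}\cdot\frac1{2W}=10\lambda .$$
Hence $r_B>q+\lambda$, and $B$ is red. Put $\theta=(1-h)+7(1-o_2)\ge\eps/2$. As $b=c=1$, we have $1-q=\theta/20$ and $1-r_E\ge\theta/19$. Thus $q-r_E\ge\eps/760>\lambda$, and $E$ is blue. It follows that
$$r_C=\frac{18+7o_1}{30}\qquad\text{and}\qquad q=\frac{12+h+7o_2}{20}.$$
Since $C$ is red, we must have $r_C\ge q-\lambda$. This fails if $o_2=1$, because then $r_C\le5/6$ and $q\ge19/20$. It also fails if $o_1=o_2=0$, because then $r_C=3/5$ and $q\ge3/5+\eps/40$. Therefore $o_1=1$, $o_2=0$, and $0.6\le q\le0.65$.

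\medskip\noindent
{\bf Step 5: reading off a solution.}
By Step~3, all variable blocks and gates have value $0$ or $1$. By $(*)$, a gate $X$ has $r_X>0.66$ if most of its inputs are red, and $r_X<0.34$ if most are blue. By \eqref{eq:threshold}, every gate takes the majority value of its inputs. The values of the variable blocks thus form an input with $F_1=o_1=1$ and $F_2=o_2=0$, and Lemma~\ref{lem:formulas} completes the proof.
\end{proof}

\subsection{Solutions Give Equilibria}

\begin{lemma}\label{lem:complete}
For a yes-instance, every $\eps$-mixed game on this topology has an equilibrium.
\end{lemma}

\begin{proof}
Let $s$ be the number of red agents. Take an input with $F_1=1$ and $F_2=0$. Color each variable block and each gate entirely red if its truth value is $1$, and entirely blue otherwise; thus $O_1$ is red and $O_2$ is blue. Color $B$ and $C$ red and $E$ blue. This uses $s_0\le\eps n/4$ red agents.

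We will make $j$ stars red and the other stars blue, place the remaining $y_j=s-s_0-(L+1)j$ red agents in $A$, and fill the rest of $A$ with blue agents. The nodes of $A$ have degree $d_A=20N$, and the hubs have degree $d_H=(W+5)N+L\le(W+6)N$. Let $j$ be the smallest integer in $\{0,\dots,N\}$ with
\begin{equation}\label{eq:upper}
\frac{y_j}{d_H}\le\frac{12N+j+1}{d_A}.
\end{equation}
It exists because $y_N<0$, and it is positive because $y_0\ge3\eps n/4\ge3n_0N>d_H$. Since \eqref{eq:upper} fails for $j-1$ and $d_H\ge d_A$, we also have
\begin{equation}\label{eq:lower}
\frac{y_j+L}{d_H}>\frac{12N+j}{d_A}-\frac1{d_H}\ge\frac{12N+j-1}{d_A}.
\end{equation}
Let $q=(12N+j)/d_A\in[0.6,0.65]$. By \eqref{eq:upper} and \eqref{eq:lower}, both $y_j/d_H$ and $(y_j+L)/d_H$ are within $2\gamma$ of $q$. In particular $0\le y_j\le WN$, so the assignment is well defined.

The nodes of $A$ have $\rho=q$, the blue hubs have $\rho=y_j/d_H$, and the red hubs have $\rho=(y_j+L)/d_H$. We claim that outside $A\cup H$ every red agent has $\rho>q+2\gamma$ and every blue agent has $\rho<q-2\gamma$.

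For pendant nodes this is clear. In gates and variable blocks, $(*)$ shows that red agents have $\rho>0.66$ and blue agents have $\rho<0.34$. In $C$ we have $\rho=(25N-1)/(30N-1)>0.8$, and in $E$ we have $\rho\le7N/(19N-1)<0.4$. In $B$, using $y_j\le WN$, we have
$$\rho=\frac{y_j+6N}{(W+6)N}\ge\frac{y_j}{(W+5)N}+\frac5{W+6}\ge q-2\gamma+\frac5{W+6}>q+2\gamma .$$
This proves the claim.

In a blocking pair, the red agent has a smaller value of $\rho$ than the blue agent. By the claim, both would have to lie in $A\cup H$. They cannot both lie in $A$, where $\rho$ is constant, or both in $H$, where red agents have the larger value. So one is a hub and the other is an adjacent node of $A$.

A blue hub who swaps with a red agent in $A$ sees $12N+j+1$ red neighbors afterwards, and does not gain, by \eqref{eq:upper}. A red hub who swaps with a blue agent in $A$ sees $12N+j-1$ red neighbors afterwards, and does not gain, by \eqref{eq:lower}. Hence the assignment is an equilibrium.
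\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix a no-instance of {\sc Set Splitting} and let $N$ grow. Then $n_1$ depends only on $\eps$, the topology has $\Theta(N^2)=\Theta(n^2)$ edges, and Lemma~\ref{lem:sound} gives the theorem with $c=\gamma/n_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $N=\lceil n_1/\gamma\rceil^{\lceil1/\eps\rceil}$. Then $N\ge L/\gamma$, the topology has polynomial size, and $\gamma N\ge n_1N^{1-\eps}\ge n^{1-\eps}$. Yes-instances give case (i) by Lemma~\ref{lem:complete}, and no-instances give case (ii) by Lemma~\ref{lem:sound}.
\end{proof}

Making the agents of a maximal family of disjoint blocking pairs stubborn stabilizes any assignment. Hence, in the games of Theorem~\ref{thm:robust}, every assignment has more than $cn/2$ disjoint blocking pairs. The theorem bounds the number of agents who want to move; the amounts they gain may tend to zero as $n$ grows.

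\section{Tolerance Thresholds}\label{sec:threshold}
To defeat a threshold just above $1/2$, we need a game in which all utilities stay close to $1/2$. The hardness reduction of \citet{AEGV20} achieves this by surrounding the strategic agents with many stubborn ones. We instead let many copies of a small unstable graph surround one another.

\begin{theorem}\label{thm:threshold}
Let $\tau\in(0,1]$. Every $2$-swap game with tolerance threshold $\tau$ and only strategic agents has an equilibrium if and only if $\tau\le1/2$. For every $\tau>1/2$ there is a counterexample in which the types have equal sizes and the degrees differ by at most two.
\end{theorem}

\begin{proof}
Existence for $\tau\le1/2$ is due to \citet{CLM18}, and we recall the argument. Take an assignment that minimizes the cut, and suppose that $u$ and $v$ block. Let $p_u$ and $p_v$ be their numbers of neighbors of their own type. Both have utility below $1/2$, so $d(u)-2p_u\ge1$ and $d(v)-2p_v\ge1$. The swap reduces the cut by the sum of these two numbers, less $2$ if the agents are adjacent. By minimality, they are adjacent and both numbers equal $1$. But then the swap merely exchanges their utilities, a contradiction.

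Now let $\tau>1/2$. A {\em net} is a triangle with one additional node, called a {\em tip}, attached to each corner. Take an odd number $t$ of nets, and add all edges between different nets. There are $n=6t$ nodes; the corners have degree $n-3$ and the tips have degree $n-5$. Each type has $3t$ agents. No utility exceeds $3t/(6t-5)$, which is below $\tau$ for large $t$. The threshold is then never reached, so Lemma~\ref{lem:block} applies.

Fix an assignment. The {\em surplus} of a set of nodes is its number of red agents minus its number of blue agents. Let $\beta(v)$ be the surplus of the neighborhood of $v$, so that $\rho(v)=\frac12+\frac{\beta(v)}{2d(v)}$. The total surplus is zero. Hence $\beta(v)$ equals the surplus of the neighbors of $v$ within its net, minus the surplus of that net.

Since $3t$ is odd, some net contains an odd number of red agents. Up to exchanging the colors, there are two cases.
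\begin{itemize}
\item The net has three red agents, at least two of them at corners. At most one tip is red, so some red corner has a blue tip $v$, and $\beta(v)=1$. Let $u$ be another red corner. Its three neighbors in the net are not all red, so $\beta(u)\le1$. Therefore
$$\rho(u)\le\frac12+\frac1{2(n-3)}<\frac12+\frac1{2(n-5)}=\rho(v).$$
As $u$ and $v$ are not adjacent, they block.

\item The net has one red agent, and so has surplus $-4$. It contains a blue tip $v$, and $\beta(v)\ge-1+4=3$. Some other net has positive surplus, and hence at least four red agents. It contains a red tip $u$, and $\beta(u)\le1-2=-1$. Thus $\rho(v)-\rho(u)\ge2/(n-5)$, and the two agents block by Lemma~\ref{lem:block}(ii).
\end{itemize}
In both cases the assignment is not an equilibrium.
\end{proof}

\section{Conclusions and Open Problems}
When $\Delta^3$ is small compared with the number of edges and populations are weighted by degree, the absence of equilibria in swap Schelling games is a matter of rounding. On dense topologies with prescribed numbers of agents, it can persist across almost all population shares and involve linearly many agents, and it is NP-hard to detect even when it is extreme.

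The main question that we leave open lies between these results. Can every $2$-swap game on a bounded-degree topology be stabilized by $o(n)$ agents? The answer is positive for types of equal size by the theorem of \citet{ACKK23}. It is positive for small minorities by Theorem~\ref{thm:minority}, since we can recolor the surplus agents and make them and their neighbors stubborn. We do not know it for intermediate shares.

It would also be good to know the right order of the error in Theorem~\ref{thm:volume}, and in particular whether an error of $o(m)$ is possible on dense graphs. Finally, for three or more types of strategic agents, we do not know whether any positive tolerance threshold guarantees an equilibrium.

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2020)]{AEGV20}
A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris.
Swap stability in Schelling games on graphs.
In {\em Proceedings of AAAI}, 2020. arXiv:1909.02421.

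\bibitem[Anastos et al.(2023)]{ACKK23}
M.~Anastos, O.~Cooley, M.~Kang, and M.~Kwan.
Partitioning problems via random processes.
arXiv:2307.06453, 2023.

\bibitem[arXiv:2612.27709(2026)]{X26}
Regular graphs without internal partitions or external bisections.
Preprint, arXiv:2612.27709, 2026.

\bibitem[Ban and Linial(2016)]{BL16}
A.~Ban and N.~Linial.
Internal partitions of regular graphs.
{\em Journal of Graph Theory}, 83(1):5--18, 2016.

\bibitem[Bil\`o et al.(2020)]{BBLM20}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Topological influence and locality in swap Schelling games.
In {\em Proceedings of MFCS}, 2020. arXiv:2005.02752.

\bibitem[Budish(2011)]{B11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
{\em Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Chauhan et al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
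Schelling segregation with strategic agents.
In {\em Proceedings of SAGT}, 2018. arXiv:1806.08713.

\bibitem[Echzell et al.(2019)]{EFL19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation.
In {\em Proceedings of WINE}, 2019.

\bibitem[Fu and Anderson(1986)]{FA86}
Y.~Fu and P.~W. Anderson.
Application of statistical mechanics to NP-complete problems in combinatorial optimisation.
{\em Journal of Physics A}, 19(9):1605--1620, 1986.

\bibitem[Kreisel et al.(2021)]{KBFN21}
L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier.
Equilibria in Schelling games: Computational hardness and robustness.
arXiv:2105.06561, 2021.

\bibitem[Lov\'asz(1973)]{L73}
L.~Lov\'asz.
Coverings and colorings of hypergraphs.
In {\em Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

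\bibitem[Morris(2000)]{M00}
S.~Morris.
Contagion.
{\em Review of Economic Studies}, 67(1):57--78, 2000.

\bibitem[Nguyen and Vohra(2018)]{NV18}
T.~Nguyen and R.~Vohra.
Near-feasible stable matchings with couples.
{\em American Economic Review}, 108(11):3154--3169, 2018.

\bibitem[Reith(2003)]{R03}
S.~Reith.
On the complexity of some equivalence problems for propositional calculi.
In {\em Proceedings of MFCS}, 2003.

\bibitem[Schelling(1971)]{S71}
T.~C. Schelling.
Dynamic models of segregation.
{\em Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
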